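\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\MM}{\mathbb M}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dist}{\operatorname{dist}}

\title{Martingale residuals and an optimal goodness-of-fit test\\ for marked Gibbs point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

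\begin{document}
\maketitle

\begin{abstract}
The residuals of a temporal point process come from a martingale and can be turned into a Poisson process. The usual residuals of a spatial Gibbs point process have no such structure. We recover a time ordering by running a birth-and-death process from the observed pattern, with a feedback on the parameter, and reading the run backwards. The models considered are locally stable exponential families with a compact convex parameter set. For any such model in a bounded window, the new residuals are martingales and yield a homogeneous Poisson process, up to an explicit error in total variation, which is small when the parameter is interior and well estimated. They also provide a test of the composite hypothesis whose level is guaranteed in every window. Our main result concerns stationary models whose local statistics are polynomially bounded and either of finite range or uniformly quasilocal. Under every stationary ergodic law with finite moments of all orders, the logarithm of the test statistic per unit volume converges to the specific relative entropy between this law and the model. The test is therefore consistent against all these alternatives, and no test has a larger Bahadur slope against any of them. It uses no partition function and a single run, whose duration may grow arbitrarily slowly. Phase transitions are allowed.
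\end{abstract}

\section{Introduction}

For a point process on the time axis, model checking rests on a complete theory. The counting process minus the integrated conditional intensity is a martingale, and a time change produces a Poisson process, see \cite{Bre}. For spatial Gibbs point processes, Baddeley, Turner, M{\o}ller and Hazelton \cite{BTMH} defined residuals by means of the Papangelou conditional intensity. The Georgii-Nguyen-Zessin (GNZ) formula shows that they are centered at the true parameter. However, space has no past, and the martingale structure is lost.

Coeurjolly and Lavancier \cite{CL} proved the asymptotic normality of these residuals for stationary finite-range models and deduced $\chi^2$ tests. The level of these tests is asymptotic, a covariance matrix has to be estimated and shown to be non-degenerate, and the question of their power is left open. Later works provide further diagnostics \cite{BRM}, covariance estimators \cite{CR} and central limit theorems for some interactions of infinite range \cite{CL17}. Monte Carlo tests \cite{Myl} are exact for a simple hypothesis that can be simulated exactly, but have to be adjusted when parameters are estimated \cite{Bad17}. The kernel test of \cite{YRN} uses independent replicates. We refer to \cite{FR} for a recent review. To our knowledge, no residual test computed from one pattern is known to detect every stationary ergodic alternative, and it is not known how much power is lost by working with conditional intensities instead of the intractable likelihood.

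This paper shows that, for a large class of models, nothing need be lost on the exponential scale. We start a spatial birth-and-death process from the data and compare its deaths with its integrated birth rate. Over a very short run, this gives on average the residuals of \cite{BTMH}. Read backwards in time, it gives a martingale. The unknown parameter is handled by a feedback: each birth or death moves the current parameter slightly, in such a way that a noisy version of the sufficient statistic is conserved.

Three results follow, all for locally stable exponential families with a compact convex parameter set. First, the residuals can be represented by a homogeneous Poisson process, and the whole effect of estimating an interior parameter is bounded in total variation (Theorem~\ref{th-poisson}). Second, they yield a test of the composite hypothesis with a non-asymptotic level (Theorem~\ref{th-level}). These two results concern models in a bounded window and involve no condition on the range. Third, for stationary models with polynomially bounded and quasilocal local statistics, the $p$-value of this test decays at the best possible exponential rate under every stationary ergodic alternative with finite moments (Theorem~\ref{th-main}). This is our main result. It does not assume that the Gibbs measure is unique or that the run comes close to equilibrium.

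Several ingredients are borrowed. That reversibility produces a Poisson output is the principle behind Burke's theorem, see \cite{Kel}. The closest work for point processes is that of M{\o}ller and Berthelsen \cite{MB}, who use coupled birth-and-death processes to complete a finite pattern, with a given Papangelou intensity, into a Poisson process. Chains started from the data were used for exact testing by Besag and Clifford \cite{BC}, and recently for $e$-values in \cite{DER}. Conditioning on a perturbed statistic is the idea of Barber and Janson \cite{BJ}. Our feedback is a reversible version of the stochastic gradient algorithm of Younes \cite{You}, akin to the demon of Creutz \cite{Cre}. The comparison of forward and backward path probabilities is that of Crooks \cite{Cro}. The proof of Theorem~\ref{th-main} adapts to the feedback dynamics the free energy method of Holley \cite{Hol}. For birth-and-death processes with a fixed parameter, entropy dissipation is studied in \cite{JKSZ} and, in a bounded space, in \cite{EHS}. Finally, the classical route to universal tests divides a mixture of likelihoods by the null likelihood \cite{RA,WRB}, which here would require partition functions.

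Section~\ref{sec-back} sets the notation and defines the residuals. Their distribution under the model is described in Section~\ref{sec-dist}. Section~\ref{sec-gof} presents the test and its optimality, and Section~\ref{sec-ex} discusses examples and limitations. The proofs are gathered in Section~\ref{sec-proofs}. They use an entropy inequality in a bounded window, established in Appendix~\ref{app}.

\section{Background on marked Gibbs point processes and definition of backward residuals}\label{sec-back}

\subsection{General notation}

The mark space $\MM$ is a compact metric space with a probability measure. No continuity in the marks is required, so any standard Borel space is covered. A marked point is denoted by $x$, and $dx$ is the product of the Lebesgue measure and the mark distribution. A set $B\subset\RR^d$ is identified with $B\times\MM$, its volume is $|B|$, and $U=[0,1)^d$. Open balls $\mathcal B(x,r)$ and $\dist$ refer to the uniform norm, while $\|\cdot\|$ is the Euclidean norm.

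Let $\Omega$ be the space of locally finite marked configurations with distinct positions. We write $\varphi_B$ for the restriction of $\varphi$ to $B$ and $|\varphi|$ for its number of points. For a law $Q$ on $\Omega$, $Q_B$ is its marginal on $B$. The unit rate marked Poisson process on $B$ has law $\pi_B$, and $H(\cdot|\cdot)$ is the relative entropy.

The parameter set $\Theta\subset\RR^p$ is non-empty, compact and convex. We put $\kappa=\max_{\theta\in\Theta}\|\theta\|$ and $\sigma(y)=\max_{\theta\in\Theta}\theta\cdot y$.

\subsection{Models in a bounded window}

Let $\Lambda$ be a bounded Borel set. Let $\cA$ be a measurable set of finite configurations in $\Lambda$ which contains $\emptyset$ and is stable under deletion of points. Let $S:\cA\to\RR^p$ be measurable, with $S(\emptyset)=0$. For $\varphi\cup x\in\cA$ we define
\begin{equation}\label{eq-lambda}
v(x,\varphi)=S(\varphi\cup x)-S(\varphi),\qquad \lambda_\theta(x,\varphi)=e^{\theta\cdot v(x,\varphi)},
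\end{equation}
and we set $v=0$ and $\lambda_\theta=0$ otherwise.

\begin{itemize}
\item[\textbf{[Fin]}] The model consists of the laws with density proportional to $w_\theta=\one_\cA e^{\theta\cdot S}$ with respect to $\pi_\Lambda$, for $\theta\in\Theta$. Moreover $\lambda_\theta\le1$ for all $\theta\in\Theta$.
\end{itemize}

The last condition is local stability. Any other bound is reduced to $1$ by changing the unit of length. This shifts the parameter of the statistic $|\varphi|$, which can be appended to $S$ with a fixed parameter if it is absent.

\subsection{Stationary models}

In the stationary setting, $\cA\subset\Omega$ is the set of configurations whose points are at Euclidean distance at least $r_0\ge0$ from each other. Thus $\cA=\Omega$ when there is no hard core. The statistic $S$ is defined on the finite elements of $\cA$, is translation invariant and vanishes at $\emptyset$. The functions $v$ and $\lambda_\theta$ are given by \eqref{eq-lambda}. Assumption \textbf{[Mod]} gathers the three following conditions, where $D>r_0$ and $k_0$ are constants and $\varphi\cup x,\ \varphi'\cup x\in\cA$.

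\begin{itemize}
\item[\textbf{[Mod-S]}] $\lambda_\theta\le1$ for all $\theta\in\Theta$, and $\|v(x,\varphi)\|\le k_0(1+|\varphi_{\mathcal B(x,D)}|)^{k_0}$.
\item[\textbf{[Mod-Q]}] There is a non-increasing function $\varepsilon:[D,\infty)\to[0,\infty)$, tending to $0$, such that $\|v(x,\varphi)-v(x,\varphi')\|\le\varepsilon(r)$ whenever $\varphi$ and $\varphi'$ agree on $\mathcal B(x,r)$.
\item[\textbf{[Mod-E]}] A stationary Gibbs measure exists for every $\theta\in\Theta$.
\end{itemize}

The finite range case is $\varepsilon=0$. By \textbf{[Mod-Q]}, $v$ and $\lambda_\theta$ extend to infinite configurations. For a bounded set $B$, a configuration $\eta=\{x_1,\dots,x_j\}$ in $B$ and $\xi\in\cA$ outside $B$, let
\[
w_\theta(\eta|\xi)=\prod_{i=1}^j\lambda_\theta(x_i,\xi\cup\{x_1,\dots,x_{i-1}\}),\qquad Z_B(\xi)=\pi_B[w_\theta(\cdot|\xi)]\in[e^{-|B|},1].
\]
Let $\gamma_B^\xi$ be the law with density $w_\theta(\cdot|\xi)/Z_B(\xi)$. A Gibbs measure $P_\theta$ is a law on $\cA$ whose conditional law in each such $B$, given the outside configuration $\xi$, is $\gamma_B^\xi$. This is equivalent to the GNZ formula \cite{NZb}.

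For a cube $B$, we put $B^-=\{x\in B:\dist(x,B^c)\ge D\}$ and
\begin{equation}\label{eq-Delta}
\Delta_B(\varphi)=\kappa\sum_{x\in\varphi_{B^-}}\varepsilon(\dist(x,B^c)),\qquad
e_B=\kappa\int_{B^-}\varepsilon(\dist(x,B^c))\,dx .
\end{equation}
Note that $e_B=o(|B|)$ as $B$ grows. For $\eta$ in $B^-$, a change of the boundary condition outside $B$ does not affect the positivity of $w_\theta(\eta|\cdot)$ and changes its logarithm by at most $\Delta_B(\eta)$.

\subsection{Definition of backward residuals}\label{sec-run}

We work under \textbf{[Fin]}. Let $X_0\in\cA$ be the observed pattern and let $\widehat\theta$ be any $\Theta$-valued function of the data. Fix a duration $T>0$ and a constant $m>0$, and define
\[
\psi(y)=\max_{\theta\in\Theta}\Big\{\theta\cdot y-\frac m2\|\theta\|^2\Big\},\qquad g_\theta(y)=e^{\theta\cdot y-\psi(y)},\qquad y\in\RR^p .
\]
The gradient $\nabla\psi(y)$ is the Euclidean projection of $y/m$ on $\Theta$, so it is $1/m$-Lipschitz. Draw $Y_0$ from $\mathcal N(m\widehat\theta,mI_p)$, whose density is denoted by $\rho_0$, and put
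\[
c=Y_0+S(X_0),\qquad \widetilde w_c(\varphi)=\one_\cA(\varphi)e^{-\psi(c-S(\varphi))},\qquad b_c(x,\varphi)=\frac{\widetilde w_c(\varphi\cup x)}{\widetilde w_c(\varphi)} .
\]
By integrating $\nabla\psi$ along a segment, we get
\begin{equation}\label{eq-b}
b_c(x,\varphi)=\lambda_{\theta'}(x,\varphi)\le1,\qquad\text{where }\ \theta'=\int_0^1\nabla\psi\big(c-S(\varphi)-s\,v(x,\varphi)\big)\,ds\in\Theta .
\end{equation}

The \emph{run} $(X_t)_{0\le t\le T}$ is the following right-continuous process. Each point dies at rate $1$. Proposals $(t,x,u)$ form a unit rate Poisson process on $[0,T]\times\Lambda\times[0,1]$, and $x$ is born at time $t$ if $u\le b_c(x,X_{t-})$. The sets of births and deaths $(t,x)$ are denoted by $N^+$ and $N^-$. We also put
\[
Y_t=c-S(X_t),\qquad \vartheta_t=\nabla\psi(Y_t).
\]
For large $m$, the run is close to the usual sampler of the model with a parameter $\vartheta_t$ which starts near $\widehat\theta$ and opposes any drift of $S(X_t)$.

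\begin{definition}
Let $h(t,x,\varphi)$ be a bounded measurable function, which may depend on $c$. The backward $h$-residuals are
\[
R_t(h)=\int_t^T\!\!\int_\Lambda h(s,x,X_s)\,b_c(x,X_s)\,dx\,ds-\sum_{(s,x)\in N^-,\ s\ge t}h(s,x,X_s),\qquad 0\le t\le T.
\]
The residual pattern $\Xi$ consists of the rejected proposals and of one point $(t,x,u)$ for each death $(t,x)$, where $u$ is drawn uniformly in $[0,b_c(x,X_t)]$.
\end{definition}

If $h$ does not depend on time, the conditional mean of $R_0(h)/T$ given $(X_0,c)$ tends, as $T\to0$, to
\[
\int_\Lambda h(x,X_0)\,b_c(x,X_0)\,dx-\sum_{x\in X_0}h(x,X_0\setminus x).
\]
This is the $h$-residual of \cite{BTMH,CL}, with $b_c$ as the fitted conditional intensity.

\section{Distribution of the residuals under the model}\label{sec-dist}

Let $\PP$ be the joint law of the data and of all the auxiliary variables. The backward filtration is generated by $c$ and the time-reversed run.

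\begin{theorem}\label{th-poisson}
Assume \textbf{[Fin]}, and let the data follow the model with parameter $\theta^\star$. Assume that $\Theta$ contains the Euclidean ball with center $\theta^\star$ and radius $r$, where $r^2m\ge1$. Then there is a probability $\PP^\circ$ such that
\begin{equation}\label{eq-tv}
d_{TV}(\PP,\PP^\circ)\le\E\min\big(1,\sqrt m\,\|\widehat\theta-\theta^\star\|\big)+C_p\,e^{-r^2m/4},
\end{equation}
where $C_p$ depends only on $p$, and under which:
\begin{itemize}
\item[(a)] $\Xi$ is a unit rate Poisson process on $[0,T]\times\Lambda\times[0,1]$, independent of $(c,X_T)$;
\item[(b)] every process $s\mapsto R_{T-s}(h)$ is a square integrable martingale in the backward filtration, and the predictable covariation for two functions $h,h'$ is $\int_{T-s}^T\int_\Lambda hh'\,b_c\,dx\,dt$.
\end{itemize}
\end{theorem}

The window and the interaction enter \eqref{eq-tv} only through the estimation error. If $r$ is fixed and $\widehat\theta-\theta^\star=O_P(|\Lambda|^{-1/2})$, the bound tends to $0$ as soon as $m\to\infty$ and $m=o(|\Lambda|)$. Every test of complete spatial randomness may then be applied to $\Xi$, with no correction for the estimation. We also obtain $\chi^2$ tests with an explicit normalization.

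\begin{corollary}\label{cor-chi}
Consider a sequence of models and runs as in Theorem~\ref{th-poisson} for which the bound \eqref{eq-tv} tends to $0$. Let $h$ take values in the unit ball of $\RR^q$, with $q$ fixed, and put $G_t=T\int_\Lambda(hh^{\top})(t,x,X_t)\,b_c(x,X_t)\,dx$. If the infimum over $t\le T$ of the smallest eigenvalue of $G_t$ tends to infinity in probability, then
\[
\|R_0(G^{-1/2}h)\|^2\xrightarrow{\ d\ }\chi^2(q).
\]
\end{corollary}

For instance, the eigenvalue condition holds for the indicators of $q$ disjoint growing quadrats if $T$ is fixed and $\lambda_\theta$ is uniformly bounded away from zero.

\section{Goodness-of-fit tests}\label{sec-gof}

\subsection{A test with non-asymptotic level}

For a bounded measurable function $f(t,x,\varphi)$, which may depend on $c$, we define
\begin{align}
\log L(f)={}&\sum_{(t,x)\in N^-}f(t,x,X_t\setminus x)-\sum_{(t,x)\in N^+}f(t,x,X_t\setminus x)\nonumber\\
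&-\int_0^T\Big[\int_\Lambda\big(e^{f(t,x,X_t)}-1\big)b_c(x,X_t)\,dx+\sum_{x\in X_t}\big(e^{-f(t,x,X_t\setminus x)}-1\big)\Big]dt .\label{eq-L}
\end{align}
This is the exponential form of the backward residuals, with the births taken into account as well. Let $L=\sum_k\omega_kL(f_k)$, for fixed functions $f_k$ and weights $\omega_k\ge0$ with $\sum_k\omega_k\le1$. Let $\Delta\ge0$ be a given function on $\cA$. It accounts for the influence of unobserved points, and is $0$ when there is none. With the probability density $\rho_1(y)=\prod_{i=1}^p\frac12(1+|y_i|)^{-2}$, the test statistic is
\begin{equation}\label{eq-E}
\cE=L\times\frac{\rho_1(Y_T)}{\rho_0(Y_0)}\times\min_{\theta\in\Theta}\frac{g_\theta(Y_0)}{g_\theta(Y_T)}\times e^{-\Delta(X_0)-\Delta(X_T)} .
\end{equation}
The minimum is explicit: its logarithm is $\psi(Y_T)-\psi(Y_0)-\sigma(Y_T-Y_0)$.

\begin{theorem}\label{th-level}
Assume \textbf{[Fin]}. If the data have a density proportional to $w_\theta e^{\delta}$, for some $\theta\in\Theta$ and some function $\delta$ with $|\delta|\le\Delta$, then $\E(\cE)\le1$. In particular $\PP(\cE\ge1/\alpha)\le\alpha$ for all $\alpha\in(0,1)$, whatever $T$, $m$ and $\widehat\theta$.
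\end{theorem}

\subsection{Optimality for stationary models}\label{sec-opt}

Assume \textbf{[Mod]}. A point process $\Phi$ is observed in centered cubes $W_n$ increasing to $\RR^d$. We test $H_0$: the law of $\Phi$ is a Gibbs measure for some $\theta\in\Theta$.

A function on $\MM\times\Omega$ is viewed as a translation invariant function of $(x,\varphi)$, by moving $x$ to the origin. It is called local if it depends on $\varphi$ only in a bounded neighborhood of $x$. Fix a countable algebra of local events generating the $\sigma$-field of $\MM\times\Omega$. Let $(f_k)_{k\ge1}$ enumerate the finite sums of functions
\[
(t,\theta,x,\varphi)\longmapsto\one_{[s,s')}(t)\,\mathsf P(\theta)\,\one_A(x,\varphi),
\]
where $s,s'$ are non-negative rationals, $\mathsf P$ is a polynomial with rational coefficients and $A$ belongs to the algebra. The test is the following.

\begin{itemize}
\item \textbf{Step 1.} If $\Phi_{W_n}\notin\cA$, set $\cE_n=\infty$ and reject $H_0$. Otherwise let $\Lambda_n=W_n^-$, $X_0=\Phi_{\Lambda_n}$ and $\zeta=\Phi_{W_n\setminus\Lambda_n}$. Consider the model \textbf{[Fin]} on $\Lambda_n$ with admissible set $\{\varphi:\varphi\cup\zeta\in\cA\}$ and statistic $S_\zeta(\varphi)=S(\varphi\cup\zeta)-S(\zeta)$.
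\item \textbf{Step 2.} Perform one run, with constants $m_n$, $T_n$ and any $\widehat\theta$.
\item \textbf{Step 3.} Compute the statistic \eqref{eq-E}, denoted by $\cE_n$, with $\Delta=\Delta_{W_n}$, the functions $f_k(t,\nabla\psi(c-S_\zeta(\varphi)),x,\varphi\cup\zeta)$ and the weights $\omega_k=\one_{k\le K_n}/(k(k+1))$.
\item \textbf{Step 4.} Reject $H_0$ if $\cE_n\ge1/\alpha$. The $p$-value is $\min(1,1/\cE_n)$.
\end{itemize}

The deterministic tuning constants and the true law $Q$ of $\Phi$ are subject to the following assumptions.
\begin{itemize}
\item[\textbf{[Tun]}] $m_n$, $T_n$ and $K_n$ tend to infinity, and $m_n=o(|W_n|)$.
\item[\textbf{[Alt]}] $Q$ is stationary and ergodic, and $\E_Q|\Phi_U|^j<\infty$ for all $j$.
\end{itemize}

The natural distance from $Q$ to the model is given by the next proposition, which is classical in many settings.

\begin{proposition}\label{prop-H}
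Assume \textbf{[Mod]}. Let $Q$ be stationary with $\E_Q|\Phi_U|^j<\infty$ for all $j$. For every Gibbs measure $P_\theta$, the limit
\[
\cH(Q|\theta)=\lim_{n\to\infty}|W_n|^{-1}H(Q_{W_n}|P_{\theta,W_n})\in[0,\infty]
\]
exists, and it depends on $P_\theta$ only through $\theta$.
\end{proposition}

We write $\cH(Q|\Theta)=\inf_{\theta\in\Theta}\cH(Q|\theta)$.

\begin{theorem}\label{th-main}
Assume \textbf{[Mod]}.
\begin{itemize}
\item[(a)] Under every Gibbs measure of the model and for every $n$, $\PP(\cE_n\ge1/\alpha)\le\alpha$.
\item[(b)] Under \textbf{[Tun]}, if $\Phi$ has a law $Q$ satisfying \textbf{[Alt]}, then
\[
\frac{\log\cE_n}{|W_n|}\longrightarrow\cH(Q|\Theta)\qquad\text{in probability.}
\]
The limit, which may be infinite, is zero if and only if $Q$ is a Gibbs measure of the model. In particular, the test is consistent against every other such law.
\item[(c)] Let $\mathsf p_n$ be any possibly randomized functions of $\Phi_{W_n}$ such that $\PP(\mathsf p_n\le\alpha)\le\alpha$ for all $\alpha$ under all stationary Gibbs measures of the model. Then, under every $Q$ satisfying \textbf{[Alt]} and for all $\epsilon>0$,
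\[
\PP\big(-|W_n|^{-1}\log\mathsf p_n>\cH(Q|\Theta)+\epsilon\big)\longrightarrow0 .
\]
\end{itemize}
\end{theorem}

Statements (b) and (c) say that one and the same test is optimal in the sense of Bahadur \cite{Bah} against all these alternatives.

\begin{remark}
The mechanism is as follows. Under an alternative, the run is not reversible, and $\log L$ measures the free energy that it dissipates. The feedback prevents the run from exchanging free energy through the statistic $S$. When the dissipation rate has become small, little free energy per unit volume is left, even if the run is far from equilibrium on large scales. This is why $T_n$ may grow arbitrarily slowly.
\end{remark}

\section{Application to some classical models}\label{sec-ex}

The exponential models of \cite{CL}, defined by their assumption [Exp], have a finite range, are locally stable and have polynomially bounded local statistics. After normalization, they satisfy \textbf{[Mod]} with $\varepsilon=0$ on any compact convex set of admissible parameters. This covers the inhibitive multi-type Strauss processes and the area-interaction process, including the values at which the latter has several Gibbs measures \cite{Rue}. Given $\zeta$, these models satisfy \textbf{[Fin]}, so all our results apply to them.

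Consider next pair interactions with a hard core $r_0>0$, where each component of $S$ is either $|\varphi|$ or a sum $\sum_{\{x,y\}\subset\varphi}\phi_i(x-y)$. Suppose that $|\phi_i(z)|\le\Psi(\|z\|)$ for $\|z\|\ge r_0$, where $\Psi$ is finite, non-increasing and $\int^\infty\Psi(r)r^{d-1}dr<\infty$. A unit cube contains a bounded number of points, so $v$ is bounded and \textbf{[Mod-Q]} holds. Existence is classical for these potentials. Theorem~\ref{th-main} thus applies, although only $\Phi_{W_n}$ is observed, to every power law decay with exponent larger than $d$. Assumption \textbf{[Fin]} further allows covariates and non-summable repulsive interactions, provided the whole finite system is observed.

Some limitations should be stated. The test is randomized, and the integrals in \eqref{eq-L} are assumed to be computed exactly. The hard core distance is known. For stationary models of infinite range, Theorem~\ref{th-poisson} does not apply, because of the unobserved points. Finally, Theorem~\ref{th-main} concerns fixed alternatives and gives no rate of convergence. In practice one would give most of the weight to a few relevant functions $f_k$, which Theorem~\ref{th-level} allows.

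\section{Proofs}\label{sec-proofs}

\subsection{Proof of Theorem~\ref{th-poisson} and Corollary~\ref{cor-chi}}

Two facts are used here and in the next proof. First, for every $\theta$,
\begin{equation}\label{eq-key}
w_\theta(\varphi)\,g_\theta(c-S(\varphi))=e^{\theta\cdot c}\,\widetilde w_c(\varphi).
\end{equation}
Second, $\widetilde w_c$ is bounded by \eqref{eq-b} and satisfies the detailed balance equation $\widetilde w_c(\varphi)b_c(x,\varphi)=\widetilde w_c(\varphi\cup x)$. Hence, for fixed $c$, the run started from the density proportional to $\widetilde w_c$ has the same law as its time reversal, see \cite[Appendix G]{MW}.

Put $y=m\theta^\star+\sqrt m\,z$ and $\varrho=r\sqrt m\ge1$. Then $g_{\theta^\star}(y)$ is proportional to $e^{-\Gamma(z)}$, where
\[
\Gamma(z)=\max\big\{a\cdot z-\|a\|^2/2:\ a\in\sqrt m\,(\Theta-\theta^\star)\big\}.
\]
We have $\Gamma(z)=\|z\|^2/2$ if $\|z\|\le\varrho$, and $\varrho\|z\|/2\le\Gamma(z)\le\|z\|^2/2$ otherwise. So $e^{-\Gamma(z)}-e^{-\|z\|^2/2}$ is non-negative, with integral at most $e^{-\varrho^2/4}\int e^{-\|z\|/4}dz$. Therefore $g_{\theta^\star}$ is integrable, and once normalized it is within $C_pe^{-\varrho^2/4}$ of $\mathcal N(m\theta^\star,mI_p)$ in total variation. The latter is within $\min(1,\sqrt m\|\widehat\theta-\theta^\star\|)$ of $\mathcal N(m\widehat\theta,mI_p)$.

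Define $\PP^\circ$ by drawing $Y_0$ from the normalized $g_{\theta^\star}$, independently of the data, and leaving the rest of the construction unchanged. This gives \eqref{eq-tv}. By \eqref{eq-key}, the density of $X_0$ given $c$ is proportional to $\widetilde w_c$ under $\PP^\circ$. Given $c$, the reversed run is thus a birth-and-death process with birth rate $b_c$, and its births are the points of $N^-$. So $-R_{T-s}(h)$ is the integral of a bounded predictable function against the compensated birth measure. This proves (b), see \cite{Bre}.

Given $c$ and the run, the rejected proposals form a Poisson process on $\{u>b_c(x,X_t)\}$, and the accepted ones have independent uniform heights below $b_c$. Consequently, the time reversal of $\Xi$ is obtained from the reversed run by the same kernel as the proposals are obtained from the run. The triple formed by $c$, $X_T$ and the reversal of $\Xi$ has therefore the law of the triple formed by $c$, $X_0$ and the proposals. This proves (a).

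For the corollary we may work under $\PP^\circ$. Choose $a_n\to\infty$ such that, with probability tending to $1$, the eigenvalues of all the $G_t$ exceed $a_n$. Replace $G_t^{-1/2}h$ by $0$ at the times when this fails. The resulting integrand is a function of $(t,x,X_t,c)$ bounded by $a_n^{-1/2}$. By (b), it defines a martingale whose jumps tend to $0$ uniformly and whose final predictable covariation equals $I_q$ with probability tending to $1$. The martingale central limit theorem \cite[Chapter VIII]{JS} concludes. \qed

\subsection{Proof of Theorem~\ref{th-level}}

Fix $c$ and start the run from the density proportional to $\widetilde w_c$. Read on the reversed run, $L(f)$ is the Girsanov density \cite{Bre} which multiplies the birth rates by $e^f$ and the death rates by $e^{-f}$. As $f$ is bounded, the modified process does not explode, so $\E(L(f)\mid X_T)=1$. Writing $\E_{c,\varphi}$ for the run started at $\varphi$, we deduce that for all $F\ge0$,
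\begin{equation}\label{eq-crooks}
\int\widetilde w_c(\varphi)\,\E_{c,\varphi}[L\,F(X_T)]\,\pi_\Lambda(d\varphi)\le\int\widetilde w_c\,F\,d\pi_\Lambda .
\end{equation}
Now let the data have density $Z^{-1}w_\theta e^\delta$, and put $F_c=e^\delta\rho_1(c-S)/g_\theta(c-S)$. By \eqref{eq-E},
\[
\cE\le L\,F_c(X_T)\,e^{-\delta(X_0)}\,g_\theta(Y_0)/\rho_0(Y_0).
\]
The pair $(X_0,c)$ has density $Z^{-1}w_\theta e^\delta\rho_0(c-S)$, where $\rho_0$ depends on the data. By \eqref{eq-key}, \eqref{eq-crooks} and \eqref{eq-key} again,
\[
\E(\cE)\le\frac1Z\int dc\ e^{\theta\cdot c}\int\widetilde w_c(\varphi)\,\E_{c,\varphi}[L\,F_c(X_T)]\,\pi_\Lambda(d\varphi)
\le\frac1Z\int dc\int w_\theta e^\delta\rho_1(c-S)\,d\pi_\Lambda=1 .
\]
Markov's inequality gives the level. \qed

\subsection{Proof of Proposition~\ref{prop-H}}

Since $\lambda_\theta\le1$, the GNZ formula shows that the factorial moment densities of every $\gamma_B^\xi$ are at most $1$. In particular, the mean of $\Delta_B$ under $\gamma^\xi_B$ or $\gamma^\xi_{B^-}$ is at most $e_B$.

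Let $B$ be a cube and let $\xi,\xi'\in\cA$ lie outside $B$. From $\lambda_\theta\le1$ we get
\[
e^{-|B\setminus B^-|}Z_{B^-}(\xi)\le Z_B(\xi)\le Z_{B^-}(\xi).
\]
Jensen's inequality gives $\log(Z_{B^-}(\xi')/Z_{B^-}(\xi))\ge-e_B$. Hence
\[
|\log Z_B(\xi)-\log Z_B(\emptyset)|\le a_B:=e_B+|B\setminus B^-|=o(|B|).
\]
Pack a larger cube $W$ with $N$ disjoint translates of $B$ and integrate over one piece at a time. This yields $|\log Z_W(\emptyset)-N\log Z_B(\emptyset)|\le Na_B+|W|-N|B|$. So $|B|^{-1}\log Z_B(\emptyset)$ satisfies Cauchy's criterion uniformly in $\theta$, and there is $\ell(\theta)$ such that
\begin{equation}\label{eq-pressure}
\log Z_B(\xi)=|B|\,\ell(\theta)+o(|B|),\qquad\text{uniformly in $\theta$ and $\xi$.}
\end{equation}

If $Q(\cA)<1$, the relative entropy is infinite for large $n$. Assume now $Q(\cA)=1$. Let $\varphi_{<x}$ be the part of $\varphi$ preceding $x$ in the lexicographic order, so that $S(\varphi)=\sum_{x\in\varphi}v(x,\varphi_{<x})$ for finite $\varphi\in\cA$. By \textbf{[Mod-Q]} for the points of $B^-$, and \textbf{[Mod-S]} for the others,
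\begin{equation}\label{eq-s}
\E_QS(\Phi_B)=|B|\,\mathbf s(Q)+o(|B|),\qquad\text{where }\ \mathbf s(Q)=\E_Q\sum_{x\in\Phi_U}v(x,\Phi_{<x}).
\end{equation}
The error is uniform over laws with common bounds on the moments of $|\Phi_U|$.

For $\eta\in\cA$ in a cube $W$ and $\xi$ outside $W$, we have
\begin{equation}\label{eq-upper}
\log\frac{d\gamma_W^\xi}{d\pi_W}(\eta)\le\theta\cdot S(\eta_{W^-})+\Delta_W(\eta)-|W|\ell(\theta)+o(|W|).
\end{equation}
The same bound holds for the mixture $P_{\theta,W}$. Conversely, take $B$ with $B^-=W$, condition on the outside of $B$ and keep only the event that $B\setminus W$ is empty. This gives
\[
\log\frac{dP_{\theta,W}}{d\pi_W}(\eta)\ge\theta\cdot S(\eta)-\Delta_B(\eta)-|W|\ell(\theta)-o(|W|).
\]
The limit $\Ent(Q)=\lim|W|^{-1}H(Q_W|\pi_W)$ exists in $[0,\infty]$ by superadditivity, see \cite{GZ}. Integrating the two bounds against $Q$, we conclude that
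\begin{equation}\label{eq-H}
\cH(Q|\theta)=\Ent(Q)-\theta\cdot\mathbf s(Q)+\ell(\theta).
\end{equation}
\qed

\subsection{The run in a large window}

In this subsection and the next one, \textbf{[Mod]}, \textbf{[Tun]} and \textbf{[Alt]} hold, and $Q(\cA)=1$.

\paragraph{Dissipation.} For finite measures $\alpha,\beta$ with densities $a,b$ with respect to a common measure, let $\cJ(\alpha,\beta)=\int(a-b)\log(a/b)$. The integrand is $0$ if $a=b=0$, and $+\infty$ if only one of them vanishes. Pointwise maximization and truncation of $\log(a/b)$ give
\begin{equation}\label{eq-var}
\cJ(\alpha,\beta)=\sup_{f\text{ bounded}}\big\{\alpha(f+1-e^{-f})-\beta(f+e^f-1)\big\}.
\end{equation}
In particular $\cJ$ does not increase when both measures are pushed forward by the same map. For a stationary law $Q'$ on $\cA$ with finite intensity, consider the measures on $B\times\Omega$ given by
\[
C_{Q',B}(h)=\E_{Q'}\sum_{x\in\Phi_B}h(x,\Phi\setminus x),\qquad C^\theta_{Q',B}(h)=\E_{Q'}\int_Bh(x,\Phi)\lambda_\theta(x,\Phi)\,dx .
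\]
When the configuration is recentered at $x$, they become, by stationarity, products of the Lebesgue measure on $B$ with finite measures $C_{Q'}$ and $C^\theta_{Q'}$ on $\MM\times\Omega$. Therefore
\begin{equation}\label{eq-box}
\cJ(C_{Q',B},C^\theta_{Q',B})=|B|\,\cI_\theta(Q'),\qquad\text{where }\ \cI_\theta(Q'):=\cJ(C_{Q'},C^\theta_{Q'}).
\end{equation}
The GNZ formula reads $\cI_\theta(Q')=0$. We also write $\mathbf r_\theta(Q')=C_{Q'}(v)-C^\theta_{Q'}(v)$, $\partial_xF(\varphi)=F(\varphi\cup x)-F(\varphi)$ and
\[
\mathcal L_\theta F(\varphi)=\int\lambda_\theta(x,\varphi)\,\partial_xF(\varphi)\,dx-\sum_{x\in\varphi}\partial_xF(\varphi\setminus x).
\]

\paragraph{A common construction.} We realize all the runs from $\Phi$ and from one Poisson process of proposals on $\RR_+\times\RR^d\times\MM\times[0,1]$, with independent exponential lifetimes attached to all points. This input is ergodic under spatial translations. So spatial averages over $\Lambda_n$ of its integrable functions converge almost surely \cite{NZa}.

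From now on $X^n_t$ denotes the $n$th run, continued for all $t\ge0$, \emph{together with $\zeta$}. Let $\overline V_t$ be the union of $\Phi$ and of all the points proposed up to time $t$. Let $V_t$ be the union of $\Phi$ and of those proposed points whose lifetime has not expired at time $t$. Then $X^n_t\subset V_t\subset\overline V_t$. Since $V_t\setminus\Phi$ is a Poisson process with rate at most $1$,
\[
M_j:=\sup_{t\ge0}\E|(V_t)_U|^j<\infty\qquad\text{for all } j .
\]
Let $\cQ$ be the set of stationary laws on $\cA$ under which $\E|\Phi_U|^j\le M_j$ for all $j$. The empirical fields of the run are defined by
\[
Q^n_t(F)=|\Lambda_n|^{-1}\int_{\Lambda_n}F(X^n_t-z)\,dz .
\]
A function on $\Omega$ is \emph{regular} if, for some bounded $B$, it depends only on $\varphi_B$ and is bounded by a polynomial in $|\varphi_B|$. A function $F$ is \emph{tame} if there is a regular $G$ such that, for each $\epsilon>0$, some regular $F_\epsilon$ satisfies $|F-F_\epsilon|\le\epsilon G$ on $\cA$.

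\begin{lemma}\label{lem-compact}
Let $\mathcal C$ be a countable family of tame functions. Almost surely, every subsequence has a further subsequence along which $Q^n_t(F)\to Q_t(F)$, locally uniformly in $t$, for all $F\in\mathcal C$. Here $Q_t\in\cQ$, $Q_0=Q$, the map $t\mapsto Q_t$ is weakly continuous, and $t\mapsto Q_t(F)$ is continuous for $F\in\mathcal C$.
\end{lemma}

\begin{proof}
We use the vague topology on counting measures. Add to $\mathcal C$ the functions $|\varphi_U|^j$ and a countable convergence determining family of bounded continuous local functions. By a diagonal argument, it suffices to consider $t\le T$ for a fixed integer $T$.

The empirical fields of $\overline V_T$ converge weakly to its law. Hence, for each $t\le T$, those of the pairs $(X^n_t,\overline V_T)$ are tight. Every limit point is the law of a stationary pair $(X,V)$, where $V$ has the law of $\overline V_T$, $X\subset V$ and $X\in\cA$.

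For a local function $F$, put $\|F\|_*=\E\max_{\eta\subset\overline V_T}|F(\eta)|$. Every regular $F$ is a limit, for this seminorm, of bounded continuous local functions $F_j$. Indeed, by truncation we may assume that $F$ is bounded and depends on an open cube $B$. For each $K$, the expected number of subsets of $(\overline V_T)_B$ belonging to a given set, on the event $|(\overline V_T)_B|\le K$, defines a finite measure. In $L^1$ of this measure, $F$ is a limit of continuous functions bounded by $\|F\|_\infty$. It remains to let $K\to\infty$.

By the ergodic theorem, $\limsup_n\sup_{t\le T}Q^n_t(|F-F_j|)\le\|F-F_j\|_*$. The same bound holds for every limit point, since $X\subset V$. A tame function is handled in the same way, with an additional error $\epsilon\|G\|_*$. Only countably many functions are involved. So, outside a single null set, weak convergence of $Q^n_t$ along a subsequence implies convergence on $\mathcal C$.

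If $F$ is bounded and depends on $B$, the oscillation of $Q^n_\cdot(F)$ on $[s,t]$ is at most $2\|F\|_\infty$ times the proportion of $z\in\Lambda_n$ such that a proposal or an expiry occurs in $B+z$ during $[s,t]$. For rational $s,t$, this proportion converges to a limit not exceeding $C_B(t-s)$. By the above approximation, the functions $t\mapsto Q^n_t(F)$ are thus asymptotically equicontinuous for every $F\in\mathcal C$. The Arzel\`a-Ascoli argument provides the subsequence. The ergodic theorem gives $Q_0=Q$ and, since $X^n_t\subset V_t$, the moment bounds at rational times. These extend to all times by continuity.
\end{proof}

\begin{proposition}\label{prop-limit}
Every sequence of integers tending to infinity has a deterministic subsequence $\mathcal N$ for which the following holds almost surely. From any subsequence of $\mathcal N$ one can extract a further one, and find laws $Q_t\in\cQ$ with $Q_0=Q$ and probabilities $\nu_t$ on $\Theta$, measurable in $t$, such that:
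\begin{itemize}
\item[(i)] $Q_t(F)-Q(F)=\int_0^tds\int\nu_s(d\theta)\,Q_s(\mathcal L_\theta F)$ for all bounded local $F$;
\item[(ii)] $u_t:=\mathbf s(Q)-\mathbf s(Q_t)=\int_0^tds\int\nu_s(d\theta)\,\mathbf r_\theta(Q_s)$;
\item[(iii)] $\theta\cdot u_t=\sigma(u_t)$ for $dt\,\nu_t(d\theta)$-almost all $(t,\theta)$;
\item[(iv)] $\liminf|W_n|^{-1}\log L\ge\Sigma:=\int_0^\infty dt\int\nu_t(d\theta)\,\cI_\theta(Q_t)$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{First step: reduction to the empirical fields.} Let $F$ range over the indicators of countable algebras generating the $\sigma$-fields of the cubes $[-j,j]^d$. Consider, on a fixed time interval $[0,T]$, the quantities
\[
|\Lambda_n|\big(Q^n_t(F)-Q^n_0(F)\big),\qquad Y_t-Y_0,\qquad \log L(f_k).
\]
For the last one, $T$ is chosen beyond the time support of $f_k$, and $T_n\ge T$ for large $n$. Apart from the integral in \eqref{eq-L}, they are sums over births and deaths. Each term is bounded by a polynomial in the number of points of $\overline V_T$ within a fixed distance of the event. We make three replacements.

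We first replace each sum by its compensator in the forward filtration of the run. The difference is a martingale with variance $O(|W_n|)$, to which Doob's inequality applies.

Next we replace $b_c$ by $\lambda_{\vartheta_t}$, and the argument $\nabla\psi(Y_t+v)$ of $f_k$ in the death terms by $\vartheta_t$. By \eqref{eq-b} and the inequality $|\lambda_\theta-\lambda_{\theta'}|\le\|v\|\,\|\theta-\theta'\|$, the errors in $b_c$ and $f_k$ are at most $\|v\|^2/m_n$ and $C_k\|v\|/m_n$. The total error has mean $O(|W_n|/m_n)$.

Finally we write the sums and integrals over $x\in\Lambda_n$ as $|\Lambda_n|$ times empirical averages. The error comes from a boundary layer of fixed width, and its mean is $o(|W_n|)$.

After division by $|\Lambda_n|$, and up to errors tending to $0$ in probability uniformly on $[0,T]$, the three quantities are thus time integrals of $Q^n_s(G(s,\vartheta_s,\cdot))$. Here $G(s,\theta,\varphi)$ is respectively
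\[
\mathcal L_\theta F,\qquad \sum_{x\in\varphi_U}v-\int_U\lambda_\theta v\,dx,\qquad
\sum_{x\in\varphi_U}(f_k+1-e^{-f_k})-\int_U\lambda_\theta(f_k+e^{f_k}-1)\,dx,
\]
where the summands are evaluated at $(x,\varphi\setminus x)$ and the integrands at $(x,\varphi)$. In the same way, $S(X^n_t)/|\Lambda_n|$ is uniformly close to $Q^n_t(F_S)$, with $F_S(\varphi)=\sum_{x\in\varphi_U}v(x,\varphi_{<x})$. Moreover $Y_0=O_P(m_n)=o_P(|W_n|)$. We choose $\mathcal N$ such that all these countably many errors, and $Y_0/|W_n|$, tend to $0$ almost surely.

\emph{Second step: passage to the limit.} By \textbf{[Mod]}, each $G$ is tame in $\varphi$, is a step function of time, and is Lipschitz in $\theta$ with a regular Lipschitz constant. Apply Lemma~\ref{lem-compact} to $F_S$, to these Lipschitz constants and to the functions $G$ with $\theta$ in a countable dense set. Then $Q^n_t(G(t,\theta,\cdot))$ converges locally uniformly in $(t,\theta)$ to $Q_t(G(t,\theta,\cdot))$, which is continuous except at finitely many times. Extract again, so that the measures $dt\,\delta_{\vartheta_t}(d\theta)$ converge vaguely on $\RR_+\times\Theta$. The limit has the form $dt\,\nu_t(d\theta)$, and all the time integrals of the first step converge.

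This proves (i) for the chosen indicators, and then for all bounded local $F$ by a monotone class argument. Since $Y_t-Y_0=S(X^n_0)-S(X^n_t)$, we also get (ii), and $Y_t/|\Lambda_n|\to u_t$ locally uniformly.

As $\vartheta_t$ is the projection of $Y_t/m_n$ on $\Theta$, we have $(\theta-\vartheta_t)\cdot(Y_t-m_n\vartheta_t)\le0$ for all $\theta\in\Theta$. Hence $0\le\sigma(Y_t)-\vartheta_t\cdot Y_t\le2\kappa^2m_n$. Dividing by $|\Lambda_n|$ and integrating in time, we find that the non-negative function $\sigma(u_t)-\theta\cdot u_t$ has integral zero. This is (iii).

\emph{Third step: proof of (iv).} Let $\alpha=dt\,\nu_t(d\theta)\,C_{Q_t}$ and $\beta=dt\,\nu_t(d\theta)\,C^\theta_{Q_t}$. These measures are finite on bounded time intervals, and $\cJ(\alpha,\beta)=\Sigma$. Since $L\ge L(f_k)/(k(k+1))$ for large $n$, the second step gives
\[
\liminf|W_n|^{-1}\log L\ge\sup_k\big\{\alpha(f_k+1-e^{-f_k})-\beta(f_k+e^{f_k}-1)\big\}.
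\]
If the polynomials in the definition of the $f_k$ are replaced by continuous functions, we obtain a class which is dense in $L^1(\alpha+\beta)$ and stable under truncation. By Weierstrass' theorem, every bounded $f$ with bounded time support is therefore a limit in measure of uniformly bounded functions $f_k$ with a common bounded time support. By \eqref{eq-var}, the supremum equals $\Sigma$.
\end{proof}

\subsection{Two entropy inequalities}

The first inequality bounds the loss of entropy along the run.

\begin{lemma}\label{lem-diss}
Let $(Q_t,\nu_t)$ be as in Proposition~\ref{prop-limit}, with $\Sigma<\infty$. Then, for all $T>0$,
\[
\Ent(Q)\le\Ent(Q_T)+\Sigma+\sigma(u_T).
\]
\end{lemma}

\begin{proof}
Fix a cube $B$, and project $C_{Q_t,B}$ and $C^\theta_{Q_t,B}$ by the map $(x,\varphi)\mapsto(x,\varphi_B)$. By \eqref{eq-box}, the divergence of the projections is at most $|B|\cI_\theta(Q_t)$, which is finite for almost all $(t,\theta)$. The first statement of Lemma~\ref{lem-box} then shows that $Q_{t,B}\ll\pi_B$ for almost all $t$. By (i), $t\mapsto Q_{t,B}$ is Lipschitz in total variation, so $Q_{t,B}$ has a density $q_t$ for all $t$. With respect to $dx\,\pi_B(d\eta)$, the two projections have densities
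\[
a=q_t(\eta\cup x),\qquad b=q_t(\eta)\,\overline\lambda,\qquad\text{where }\ \overline\lambda=\E_{Q_t}[\lambda_\theta(x,\Phi)\mid\Phi_B=\eta]\le1 .
\]
Thus (i) says that $q_t=q_0+\int_0^t\dot q_s\,ds$, where $\dot q_t$ is bounded in $L^1(\pi_B)$ and
\[
\pi_B(\dot q_tF)=-\int\nu_t(d\theta)\iint(a-b)\,\partial_xF\,dx\,d\pi_B .
\]

Let $\log_K$ be the logarithm truncated to $[-K,K]$, and let $\Psi_K(z)=\int_1^z\log_K$. This function is $C^1$ and Lipschitz on $[0,\infty)$, and it increases to $z\log z-z+1$ as $K\to\infty$. The chain rule, applied for $\pi_B$-almost every $\eta$, gives
\begin{equation}\label{eq-chain}
\pi_B[\Psi_K(q_0)]-\pi_B[\Psi_K(q_T)]=\int_0^Tdt\int\nu_t(d\theta)\iint(a-b)\,\partial_x(\log_Kq_t)\,dx\,d\pi_B .
\end{equation}
Since the divergence is finite, $a$ and $b$ vanish together almost everywhere, and we restrict the integral to the set where both are positive. There,
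\[
\partial_x(\log_Kq_t)=\iota_K\big(\log(a/b)+\log\overline\lambda\big),\qquad\text{with } 0\le\iota_K\le1\text{ and }\iota_K\to1 .
\]
The term $\log(a/b)$ contributes at most $|B|\Sigma$ to \eqref{eq-chain}. For the other one, note that
\[
(a-b)\log\overline\lambda\le-q_t\,\overline\lambda\log\overline\lambda\le q_t .
\]
By Fatou's lemma, we may therefore replace $\iota_K$ by $1$ in the upper limit $K\to\infty$. The same bound shows that the points $x\in B\setminus B^-$ contribute at most $T|B\setminus B^-|$.

For $x\in B^-$ and $\varphi\cup x\in\cA$, assumption \textbf{[Mod-Q]} shows that $\log\overline\lambda$, evaluated at $(x,\varphi_B)$, is within $\kappa\,\varepsilon(\dist(x,B^c))$ of $\theta\cdot v(x,\varphi)$. So, for fixed $(t,\theta)$, these points contribute at most $|B^-|\,\theta\cdot\mathbf r_\theta(Q_t)+(M_1+1)e_B$. We let $K\to\infty$, divide by $|B|$ and let $B$ grow, to obtain
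\begin{equation}\label{eq-work}
\Ent(Q)\le\Ent(Q_T)+\Sigma+\int_0^Tdt\int\nu_t(d\theta)\,\theta\cdot\mathbf r_\theta(Q_t).
\end{equation}

Let $\theta_t=\int\theta\,\nu_t(d\theta)\in\Theta$. By (ii), $u$ is Lipschitz and, for almost all $t$,
\[
\int\nu_t(d\theta)\,\theta\cdot\mathbf r_\theta(Q_t)-\theta_t\cdot\dot u_t=-\E_{Q_t}\int_U\operatorname{Cov}_{\nu_t}\big(\lambda_\theta(x,\Phi),\,\theta\cdot v(x,\Phi)\big)\,dx\le0,
\]
because $\lambda_\theta$ is a non-decreasing function of $\theta\cdot v$. By (iii), for almost all $t$, the non-negative function $s\mapsto\sigma(u_s)-\theta_t\cdot u_s$ vanishes at $s=t$. Hence $\theta_t\cdot\dot u_t=\frac d{dt}\sigma(u_t)$ almost everywhere. As $u_0=0$, the last term of \eqref{eq-work} is at most $\sigma(u_T)$.
\end{proof}

The second inequality says that a law which nearly satisfies the GNZ formula is close to the model in specific relative entropy. It replaces the logarithmic Sobolev inequality, which is not available at a phase transition.

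\begin{lemma}\label{lem-lsi}
For every $\epsilon>0$ there is $\delta>0$ such that, for all $Q'\in\cQ$ and $\theta\in\Theta$, the inequality $\cI_\theta(Q')\le\delta$ implies $\cH(Q'|\theta)\le\epsilon$.
\end{lemma}

\begin{proof}
Let $B$ be a cube and let $\mu^\xi$ be the law of $\Phi_B$ given $\Phi_{B^c}=\xi$ under $Q'$. Tile a large cube by translates of $B$ and apply the chain rule for relative entropy. By convexity, each term increases if we condition on the whole complement of its tile. Therefore
\[
|B|\Ent(Q')\le\E\,H(\mu^\xi|\pi_B).
\]
Let $j(\xi)$ be the divergence of Lemma~\ref{lem-box} for $\mu^\xi$ and $\gamma_B^\xi$. Disintegrating the two measures in \eqref{eq-box} over the law of $\xi$ gives $\E j(\xi)=|B|\cI_\theta(Q')\le|B|\delta$. By Lemma~\ref{lem-box}, for any $\epsilon'>0$,
\[
\E\|\mu^\xi-\gamma^\xi_B\|_1\le\epsilon''\quad\text{and}\quad\E H(\mu^\xi|\pi_B)\le\E H(\gamma^\xi_B|\pi_B)+\epsilon'',
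\]
where $\epsilon''=\epsilon'+C(\epsilon',|B|)\,|B|\,\delta$. Next, \eqref{eq-upper} gives
\[
H(\gamma^\xi_B|\pi_B)\le\theta\cdot\gamma^\xi_B[S(\eta_{B^-})]-|B|\ell(\theta)+o(|B|).
\]
The second moments of $S(\eta_{B^-})$ under $\gamma^\xi_B$ and under $Q'$ are bounded uniformly in $\xi$, $\theta$ and $Q'\in\cQ$. By the Cauchy-Schwarz inequality, $\E\gamma^\xi_B[S(\eta_{B^-})]$ is thus within $C_B\sqrt{\epsilon''}$ of $\E_{Q'}S(\Phi_{B^-})$. With \eqref{eq-s} and \eqref{eq-H}, we obtain
\[
|B|\,\cH(Q'|\theta)\le o(|B|)+\epsilon''+\kappa\,C_B\sqrt{\epsilon''},
\]
uniformly in $Q'$ and $\theta$. We choose first $B$, then $\epsilon'$, and finally $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

\emph{Level.} Under a Gibbs measure, condition on $\Phi_{\Lambda_n^c}=\zeta\cup\xi$, where $\xi$ lies outside $W_n$. The density of $X_0$ is then proportional to $w_\theta(\cdot|\zeta\cup\xi)=w_\theta(\cdot|\zeta)e^\delta$, with $|\delta|\le\Delta_{W_n}$. Theorem~\ref{th-level} gives $\E(\cE_n)\le1$, which proves (a).

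Now let $Q$ satisfy \textbf{[Alt]}, and write $h=\cH(Q|\Theta)$. If $Q(\cA)<1$, then $Q(\cA)=0$ by ergodicity. In this case $h=\infty$ and almost surely $\cE_n=\infty$ for large $n$, so there is nothing more to prove. We assume $Q(\cA)=1$.

\medskip\noindent\emph{The correction factors are negligible.} We claim that
\begin{equation}\label{eq-negl}
\log\cE_n=\log L+o_P(|W_n|).
\end{equation}
Indeed, $X^n_{T_n}\subset V_{T_n}$, whose moments are bounded uniformly in time. So $Y_{T_n}=O_P(|W_n|)$, and the two terms $\Delta$ in \eqref{eq-E} have mean $O(e_{W_n})$. The logarithms of $\rho_0(Y_0)$ and $\rho_1(Y_{T_n})$ are $O_P(\log|W_n|)$. Finally, since $\sigma-m_n\kappa^2/2\le\psi\le\sigma$,
\[
|\psi(Y_{T_n})-\psi(Y_0)-\sigma(Y_{T_n}-Y_0)|\le2\kappa\|Y_0\|+m_n\kappa^2/2=O_P(m_n).
\]

\medskip\noindent\emph{Lower bound.} Let us show that $\Sigma\ge h$ for every limit $(Q_t,\nu_t)$ in Proposition~\ref{prop-limit}. We may assume $\Sigma<\infty$. Fix $\epsilon>0$ and take $\delta$ from Lemma~\ref{lem-lsi}. The measure $dt\,\nu_t(d\theta)$ has infinite mass. So, by (iii), there is a pair $(T,\theta)$ with $\cI_\theta(Q_T)\le\delta$ and $\sigma(u_T)=\theta\cdot(\mathbf s(Q)-\mathbf s(Q_T))$. By \eqref{eq-H} and Lemmas~\ref{lem-diss} and~\ref{lem-lsi},
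\begin{align*}
h\le\cH(Q|\theta)&=\Ent(Q)-\theta\cdot\mathbf s(Q)+\ell(\theta)\\
&\le\Sigma+\Ent(Q_T)-\theta\cdot\mathbf s(Q_T)+\ell(\theta)=\Sigma+\cH(Q_T|\theta)\le\Sigma+\epsilon .
\end{align*}
Thus $\liminf|W_n|^{-1}\log L\ge h$ almost surely along $\mathcal N$. Since $\mathcal N$ was extracted from an arbitrary sequence, \eqref{eq-negl} yields
\begin{equation}\label{eq-lower}
\PP\big(|W_n|^{-1}\log\cE_n<h'\big)\longrightarrow0\qquad\text{for all }h'<h .
\end{equation}

\medskip\noindent\emph{Upper bound and proof of (c).} We may assume $h<\infty$. Let $\mathsf p_n$ be as in (c); for the upper bound in (b), take $\mathsf p_n=1$. Put $\alpha_n=e^{-|W_n|(h+\epsilon)}$ and
\[
G_n=1+\cE_n+\alpha_n^{-1}\one_{\mathsf p_n\le\alpha_n},
\]
where $\cE_n$ is computed with constants satisfying \textbf{[Tun]}. The mean of $G_n$ is at most $3$ under any stationary Gibbs measure $P_\theta$. The auxiliary variables have the same conditional law given the data under $Q$ and under $P_\theta$. The variational inequality for relative entropy therefore gives
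\[
\E_Q\log G_n\le H(Q_{W_n}|P_{\theta,W_n})+\log3 .
\]
Hence the non-negative variables $|W_n|^{-1}\log G_n$ have means with upper limit at most $h$. By \eqref{eq-lower}, $\E_Q(h-|W_n|^{-1}\log G_n)_+\to0$. So they converge to $h$ in $L^1$. Together with \eqref{eq-lower}, this proves the convergence in (b). It also shows that $\PP(\mathsf p_n\le\alpha_n)\to0$, which gives (c).

\medskip\noindent\emph{The case $h=0$.} If $Q$ is a Gibbs measure of the model, then $h=0$ by Proposition~\ref{prop-H}. Conversely, let $h=0$. Apply Proposition~\ref{prop-limit} to a sequence along which $|W_n|^{-1}\log L\to0$ almost surely. We obtain a limit with $\Sigma=0$. Hence there are $t_j\to0$ and $\theta_j\to\theta\in\Theta$ such that $C_{Q_{t_j}}=C^{\theta_j}_{Q_{t_j}}$. By (i), $Q_{t_j}\to Q$ in total variation on every cube. By the moment bounds, the means of all tame functions converge. Testing against bounded local functions, we get $C_Q=C^\theta_Q$. This is the GNZ formula, so $Q$ is a Gibbs measure for $\theta$. \qed

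\appendix

\section{An entropy inequality in a bounded window}\label{app}

Let $B$ be a bounded set and $\pi=\pi_B$. We use the inequality of Wu \cite[Theorem 1.1]{Wu}: for every positive $F\in L^1(\pi)$,
\begin{equation}\label{eq-wu}
\pi(F\log F)-\pi(F)\log\pi(F)\le\int_B\pi\big[\phi(F(\eta\cup x),F(\eta))\big]dx,
\end{equation}
where $\phi(a,b)=a\log(a/b)-a+b$.

Let $\gamma$ be a law with a density $g$ satisfying $g(\eta\cup x)=\lambda(x,\eta)g(\eta)$, where $0\le\lambda\le1$. Let $\mu$ be a law on the configurations in $B$ with a finite mean number of points. Let $j$ be the divergence $\cJ$ between the measures
\[
h\longmapsto\mu\Big[\sum_{x\in\eta}h(x,\eta\setminus x)\Big]\qquad\text{and}\qquad h\longmapsto\mu\Big[\int_Bh(x,\eta)\lambda(x,\eta)\,dx\Big].
\]

\begin{lemma}\label{lem-box}
If $j<\infty$, then $\mu\ll\pi$. Moreover, for every $\epsilon>0$ there is a constant $C=C(\epsilon,|B|)$ such that
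\[
\|\mu-\gamma\|_1\le\epsilon+Cj\qquad\text{and}\qquad H(\mu|\pi)\le H(\gamma|\pi)+\epsilon+Cj .
\]
\end{lemma}

\begin{proof}
Assume $j<\infty$. The first measure is then absolutely continuous with respect to $dx\,\mu(d\eta)$. By induction on the number of points, $\mu$ has a density $q$. The two measures have densities $a=q(\eta\cup x)$ and $b=\lambda(x,\eta)q(\eta)$ with respect to $dx\,d\pi$.

Let $D_k$ be the integral of $|q-\beta g|$ over the configurations with $k$ points, where $\beta=q(\emptyset)/g(\emptyset)$. Let $E_k$ be the integral of $|a-b|$ over $x\in B$ and these configurations. We have $D_0=0$ and
\[
(q-\beta g)(\eta\cup x)=\lambda(x,\eta)\,(q-\beta g)(\eta)+a-b .
\]
Mecke's formula gives $(k+1)D_{k+1}\le|B|D_k+E_k$, whence $\sum_kD_k\le e^{|B|}\sum_kE_k$. Also $|1-\beta|\le\sum_kD_k$. For any $\epsilon'>0$ we have $|a-b|\le\epsilon'b+(a-b)\log(a/b)/\log(1+\epsilon')$. Therefore
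\begin{equation}\label{eq-tau}
\tau:=\|q-g\|_1\le2e^{|B|}\Big(\epsilon'|B|+\frac j{\log(1+\epsilon')}\Big),
\end{equation}
which is the first inequality.

Let $K=e^{|B|}$, so that $g\le g(\emptyset)\le K$. Apply \eqref{eq-wu} to $F=\max(q/K,1)$, which satisfies $\pi(F-1)\le\tau/K$. If $F(\eta\cup x)\le F(\eta)$, the integrand is at most $F(\eta)-1$. Otherwise $a/K=F(\eta\cup x)>F(\eta)\ge b/K$, and the integrand is at most
\[
\phi(a,b)/K\le(a-b)\log(a/b)/K .
\]
Since $\pi(F)\log\pi(F)\le3\tau/K$, we obtain
\[
\pi[q\log^+(q/K)]=K\,\pi(F\log F)\le(|B|+3)\tau+j .
\]
Finally, $z\log z=z\log^+(z/K)+G(z)$, where $G(z)=z\log\min(z,K)$ is uniformly continuous on $[0,\infty)$. Thus, for any $\epsilon>0$, there is $C'$ such that $|G(z)-G(z')|\le\epsilon/2+C'|z-z'|$. As $G(g)=g\log g$,
\[
H(\mu|\pi)\le H(\gamma|\pi)+\epsilon/2+(C'+|B|+3)\tau+j .
\]
We conclude by \eqref{eq-tau}, with $\epsilon'$ small enough.
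\end{proof}

\end{document}
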